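\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Qn}{\mathcal{Q}_n}
\newcommand{\An}{\mathcal{A}_n}
\newcommand{\IY}{I_{\Y}}
\newcommand{\hn}[1]{\|\nabla^2 #1\|_{\mathsf{F}}}

\title{Interpolation Sets That Are Optimal up to a Constant\\ in Every Convex Trust Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let a convex body in~$\R^n$, a starting point in it, and a number~$m$ between~$n+1$ and~$(n+1)(n+2)/2$ be given.
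We prove that the body contains a set of~$m$ points, one of them the starting point, whose constant of well-poisedness for minimum Frobenius norm interpolation is at most~$99$.
No such set can have a constant below~$1$.
If~$m \ge 2n+1$, the same set is also nearly optimal in accuracy.
Over quadratics whose Hessians lie in a Frobenius ball, its worst-case error is at most~$198$ times that of any deterministic procedure using the starting value and~$\lfloor (m-1)/2 \rfloor$ further linear measurements.
For~$m = 2n+1$, a set with constant at most~$317$ can be found by solving~$\mathcal{O}(n^2 \log n)$ linear optimization problems over the body and one of its sections.
In a Euclidean ball centred at the starting point, the optimal value~$1$ is attained for all but~$\mathcal{O}(n^{3/2})$ values of~$m$.
\end{abstract}

\paragraph*{Mathematics Subject Classification (2010)} 90C56 $\cdot$ 41A05 $\cdot$ 41A10 $\cdot$ 65K05 $\cdot$ 52A20

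\section{Introduction}

Derivative-free optimization (DFO) deals with problems
\begin{equation*}
    \min_{x \in \Omega \subseteq \R^n} f(x)
\end{equation*}
in which only the values of~$f$ are accessible~\cite{CSV,LMW}.
The trust-region methods NEWUOA~\cite{Powell06}, BOBYQA~\cite{Powell09}, and COBYQA~\cite{Ragonneau} replace~$f$ by a quadratic model that agrees with it at~$m$ points.
Usually~$m$ is too small to determine a quadratic, and the remaining freedom is used to minimize the Frobenius norm of the Hessian, or of its change from the previous model.
The standard measure of the quality of the points is the constant of well-poisedness, which is the largest absolute value of their Lagrange polynomials in the region where the model is used.

Ragonneau and Zhang~\cite{RZ} studied Powell's default initial set, which consists of the starting point and its~$2n$ displacements by~$\pm\Delta$ along the coordinate axes.
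They showed that its constant in the $\ell_p$-ball of radius~$\Delta$ equals~$\max\{1, n^{1-2/p} - 1\}$.
It is therefore optimal among the sets containing the starting point if~$p \le 2$, and for slightly larger~$p$.
They asked whether a better set exists for the other values of~$p$, and how the constant depends on~$m$.

Behind these questions lies a more general one.
If~$\Omega$ is convex and~$f$ can be evaluated only in~$\Omega$, the relevant region is the intersection of~$\Omega$ with the trust region.
This can be any convex body, the starting point can be anywhere in it, and Powell's set need not even be feasible.
How well-poised can a feasible set through the starting point be?

If no point is prescribed, the answer is classical.
Maximizing a determinant, as for Fekete points and Auerbach bases, gives the constant~$1$.
For minimum Frobenius norm interpolation, this follows from an updating formula of Powell~\cite{Powell04}.
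Hough and Roberts~\cite{HR} and Roberts~\cite{Roberts} construct feasible well-poised sets by exchange procedures based on this principle.
If the starting point has to stay in the set, however, exchanges control only the other~$m-1$ Lagrange polynomials.
Since all~$m$ polynomials sum to~$1$, this yields the bound~$m$, and we know of no earlier bound for general convex bodies that is independent of the dimension.
The difficulty is visible already for Powell's set in the cube, where~$2n$ of the polynomials are bounded by~$1$ and the remaining one reaches~$n-1$ in absolute value~\cite{RZ}.

We show that prescribing the starting point costs only an absolute constant.
Theorem~\ref{thm:main} gives the bound~$99$ for every convex body, every starting point in it, and every~$m$ from~$n+1$ to~$(n+1)(n+2)/2$.
For~$m \ge 2n+1$, it also shows that the set recovers quadratics with a worst-case error within a constant factor of the best that is possible with half as many measurements.
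The idea is to maximize the determinant over one or two parallel sections of the body instead of the whole body.
One then has to show that the polynomial of the starting point stays close to a quadratic vanishing on these sections, and that bounds on the sections extend to the body.
Placing nodes on hyperplanes is an old way to obtain unisolvent sets~\cite{GR,CY}, and we use it here for a quantitative purpose.

Section~\ref{sec:poised} recalls the notion of well-poisedness and the effect of exchanging a point.
Section~\ref{sec:main} proves the main theorem and then treats three special cases: an efficient construction for~$m = 2n+1$, bodies that are symmetric about the starting point, and the Euclidean ball, where we find exactly optimal sets for most values of~$m$.
It ends with what remains open.
Section~\ref{sec:conclusion} contains a short summary.

\section{Well-poisedness of interpolation sets}
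\label{sec:poised}

Let~$\Qn$ and~$\An$ be the spaces of polynomials on~$\R^n$ of degree at most two and one, respectively.
The form~$\langle P, Q \rangle = \operatorname{tr}(\nabla^2 P \, \nabla^2 Q)$ is an inner product on~$\Qn / \An$.
We write~$\|\cdot\|$ for the Euclidean norm and~$\|Q\|_K = \max_{x \in K} |Q(x)|$.
A convex body is a compact convex set with nonempty interior.
Throughout, $n+1 \le m \le (n+1)(n+2)/2$.

\subsection{Lagrange polynomials and the constant of well-poisedness}

For~$\Y = \{y^1, \dots, y^m\} \subseteq \R^n$, consider the problem
\begin{equation}
    \label{eq:mfn}
    \min_{Q \in \Qn} \hn{Q} \quad \text{s.t.} \quad Q(y^i) = f(y^i), \quad 1 \le i \le m.
\end{equation}

\begin{definition}[{\cite[Chapter~5]{CSV}}]
    The set~$\Y$ is \emph{poised} if~\eqref{eq:mfn} is uniquely solvable for every~$f$.
    We then denote the solution by~$\IY f$.
    The \emph{Lagrange polynomial}~$L_i$ is the solution for the data~$f(y^j) = \delta_{i,j}$, and the \emph{constant of well-poisedness} of~$\Y$ in a compact set~$K$ is
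    \begin{equation*}
        \Lambda_K(\Y) = \max_{1 \le i \le m} \|L_i\|_K.
    \end{equation*}
\end{definition}

Clearly, $\Lambda_K(\Y) \ge 1$ if~$\Y \subseteq K$.
Problem~\eqref{eq:mfn} is solvable for all~$f$ if and only if the evaluations at~$y^1, \dots, y^m$ are linearly independent functionals on~$\Qn$.
Two solutions have the same Hessian, so the solution is unique if and only if~$\Y$ affinely spans~$\R^n$.

Let~$\Y$ be poised, and let~$\Z$ be the space of all~$E \in \Qn$ that vanish on~$\Y$.
A feasible~$Q$ solves~\eqref{eq:mfn} if and only if
\begin{equation}
    \label{eq:orth}
    \langle Q, E \rangle = 0 \quad \text{for all } E \in \Z.
\end{equation}
Consequently, $\IY f = \sum_i f(y^i) L_i$, the space~$\V = \operatorname{span}\{L_1, \dots, L_m\}$ contains~$\An$, and the decomposition~$\Qn = \V \oplus \Z$ is orthogonal.
In particular, for every~$Q \in \Qn$,
\begin{equation}
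    \label{eq:contract}
    Q - \IY Q \in \Z \quad \text{and} \quad \hn{(Q - \IY Q)} \le \hn{Q}.
\end{equation}
All these notions commute with translations and dilations of~$\R^n$.

\subsection{Exchanging one point}

Fix a basis~$\phi_0, \dots, \phi_n$ of~$\An$ and put~$r = m-n-1$.
For any $m$-tuple~$\Y$ of points, let~$Q(\Y) \in \R^m$ be the column of values of~$Q$.
The map
\begin{equation*}
    (Q_1, \dots, Q_r) \mapsto \det \big[ \phi_0(\Y), \dots, \phi_n(\Y), Q_1(\Y), \dots, Q_r(\Y) \big]
\end{equation*}
is an alternating $r$-linear form on~$\Qn / \An$.
Let~$D(\Y)$ be its squared norm, that is, the sum of its squared values over the $r$-element subsets of any orthonormal basis.
The function~$D$ is continuous, and~$D(\Y) > 0$ exactly when the points are distinct and form a poised set.

Up to a constant factor, $D$ is the determinant of the KKT matrix of~\eqref{eq:mfn}, and the next lemma is Powell's formula~$\sigma = \alpha\beta + \tau^2$~\cite{Powell04}.
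We give a proof because we need the meaning of both terms.

\begin{lemma}
    \label{lem:exchange}
    Let~$\Y$ be poised, and let~$\Y'$ be obtained by replacing~$y^i$ with~$x \in \R^n$.
    Then
    \begin{equation*}
        \frac{D(\Y')}{D(\Y)} = L_i(x)^2 + \hn{L_i}^2 \, \beta(x),
        \quad \text{where} \quad
        \beta(x) = \max \{ E(x)^2 : E \in \Z, \ \hn{E} \le 1 \}.
    \end{equation*}
\end{lemma}

\begin{proof}
    Represent an orthonormal basis of~$\Qn / \An$ by polynomials~$\psi_1, \dots, \psi_r \in \V$ and~$\psi_l \in \Z$ for~$l > r$.
    Then~$\beta(x) = \sum_{l > r} \psi_l(x)^2$.
    Let~$M$ be the matrix of the values of~$\phi_0, \dots, \phi_n, \psi_1, \dots, \psi_r$ on~$\Y$, so that~$D(\Y) = (\det M)^2$.
    The coefficients of~$L_i$ in this basis of~$\V$ form the vector~$M^{-1} e_i$.
    If~$a_j$ denotes the coefficient of~$\psi_j$, then~$\sum_{j \le r} a_j^2 = \hn{L_i}^2$.

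    We now list the terms of~$D(\Y')$.
    By Cramer's rule, the subset~$\{\psi_1, \dots, \psi_r\}$ gives the determinant~$L_i(x) \det M$.
    For~$l > r$, the column~$\psi_l(\Y')$ equals~$\psi_l(x) e_i$.
    Replacing one~$\psi_j$ with such a~$\psi_l$ therefore gives~$\pm \psi_l(x) \, a_j \det M$, and subsets with two such elements give zero.
    Summing the squares proves the formula.
\end{proof}

Let~$\Sigma \subseteq \R^n$ be compact.
We call~$\Y$ \emph{maximal on~$\Sigma$} if~$y^1 = 0$ and~$(y^2, \dots, y^m)$ maximizes~$D(0, y^2, \dots, y^m)$ over~$\Sigma^{m-1}$.

\begin{lemma}
    \label{lem:maximal}
    Assume that~$\Sigma \cup \{0\}$ affinely spans~$\R^n$, and that the restrictions of the elements of~$\Qn$ to this set form a space of dimension at least~$m$.
    Then a set that is maximal on~$\Sigma$ exists and is poised.
    For~$2 \le i \le m$ and~$E \in \Z$, it satisfies
    \begin{equation}
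        \label{eq:maximal}
        \|L_i\|_\Sigma \le 1 \quad \text{and} \quad \hn{L_i} \, \|E\|_\Sigma \le \hn{E}.
    \end{equation}
\end{lemma}

\begin{proof}
    Choose~$n$ points of~$\Sigma$ that are affinely independent together with~$0$.
    By the assumption on the dimension, we can add further points of~$\Sigma$, keeping the evaluation functionals independent, until there are~$m$ points.
    The maximum of~$D$, which exists by compactness, is thus positive.
    At a maximizer, the ratio in Lemma~\ref{lem:exchange} is at most~$1$ for~$i \ge 2$ and~$x \in \Sigma$, which gives~\eqref{eq:maximal}.
\end{proof}

\section{Nearly optimal interpolation sets in a convex body}
\label{sec:main}

Let~$K \subseteq \R^n$ be a convex body, let~$x^0 \in K$ be the starting point, and put~$R = \max_{x \in K} \|x - x^0\|$.
The point~$x^0$ may lie on the boundary of~$K$.

\subsection{Description of the interpolation sets}
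\label{subsec:description}

After a translation and a dilation, we may assume that~$x^0 = 0$ and~$R = 1$.
Choose~$z \in K$ with~$\|z\| = 1$, and define
\begin{equation*}
    \tau(x) = 3 z^\T x, \qquad \Sigma_j = \{ x \in K : \tau(x) = j \} \quad (j = 1, 2).
\end{equation*}
Then~$|\tau| \le 3$ on~$K$, while~$\tau(0) = 0$ and~$\tau(z) = 3$.
The hyperplane~$\{\tau = j\}$ strictly separates two points of~$K$, so it meets the interior of~$K$.
Hence~$\Sigma_j$ contains a relatively open part of this hyperplane, and~$\Sigma_j \cup \{0\}$ affinely spans~$\R^n$.

We use a set that is maximal on~$\Sigma_1$ when~$m \le n(n+1)/2 + 1$, and a set that is maximal on~$\Sigma_1 \cup \Sigma_2$ when~$m \ge 2n+1$.
The two ranges cover all~$m$, because
\begin{equation*}
    \frac{n(n+1)}{2} + 1 - 2n = \frac{(n-1)(n-2)}{2} \ge 0.
\end{equation*}

\subsection{Well-poisedness and accuracy of the interpolation sets}

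\subsubsection{Sets on one section}

\begin{proposition}
    \label{prop:one}
    If~$m \le n(n+1)/2 + 1$, then a set~$\Y$ that is maximal on~$\Sigma_1$ is poised and satisfies~$\Lambda_K(\Y) \le 51$.
\end{proposition}

\begin{proof}
    The restrictions of~$\Qn$ to~$\Sigma_1$ form a space of dimension~$n(n+1)/2$.
    The function~$1 - \tau$ vanishes on~$\Sigma_1$ but not at~$0$, so adding the origin raises the dimension by one, and Lemma~\ref{lem:maximal} applies.
    Since~$1 - \tau$ is affine and takes the required values, we have~$L_1 = 1 - \tau$ and~$\|L_1\|_K \le 4$.

    Let~$i \ge 2$ and~$\Pi = I - zz^\T$.
    The polynomial
    \begin{equation}
        \label{eq:cylinder}
        x \mapsto L_i(z/3 + \Pi x) - L_i(z/3) \, (1 - \tau(x))
    \end{equation}
    coincides with~$L_i$ on the hyperplane~$\{\tau = 1\}$ and vanishes at~$0$.
    Its Hessian is~$\Pi \, \nabla^2 L_i \, \Pi$, whose Frobenius norm is at most that of~$\nabla^2 L_i$.
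    By uniqueness, \eqref{eq:cylinder} is~$L_i$ itself.

    Fix~$x \in K$.
    For~$0 \le s \le 1/3$, we have
    \begin{equation*}
        z/3 + s \Pi x = s x + (1/3 - s z^\T x) z.
    \end{equation*}
    The two coefficients on the right are nonnegative and their sum is at most~$1/3 + 2s \le 1$.
    This point is therefore a convex combination of~$0$, $x$, and~$z$, and it belongs to~$\Sigma_1$.
    By~\eqref{eq:maximal}, the quadratic~$\varphi(s) = L_i(z/3 + s\Pi x)$ is bounded by~$1$ in absolute value on~$[0, 1/3]$.
    Since~$\varphi(1) = 10\varphi(0) - 24\varphi(1/6) + 15\varphi(1/3)$, formula~\eqref{eq:cylinder} gives
    \begin{equation*}
        |L_i(x)| = \big| (9 + \tau(x)) \varphi(0) - 24 \varphi(1/6) + 15 \varphi(1/3) \big| \le 12 + 24 + 15 = 51. \qedhere
    \end{equation*}
\end{proof}

\subsubsection{Sets on two sections}

From here until Theorem~\ref{thm:main}, we write~$\Sigma = \Sigma_1 \cup \Sigma_2$.
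The first step is to show that~$\Sigma$ and the origin control every quadratic on~$K$.

\begin{lemma}
    \label{lem:norming}
    If~$Q \in \Qn$ and~$Q(0) = 0$, then~$\|Q\|_K \le 99 \|Q\|_\Sigma$.
    If~$Q$ is linear, then~$\|Q\|_K \le 6 \|Q\|_\Sigma$.
\end{lemma}

\begin{proof}
    By homogeneity, it suffices to prove the bounds~$99$ and~$6$ when~$\|Q\|_\Sigma \le 1$.
    Let~$x \in K$ and~$t = \tau(x)$.
    We restrict~$Q$ to segments in~$K$, parametrize them by~$\tau$, and apply Lagrange's formula in one variable.

    Suppose that~$t \ge 2$.
    On the segment~$[0, x]$, the nodes~$\tau = 0, 1, 2$ give
    \begin{equation}
        \label{eq:top}
        |Q(x)| \le t(t-2) + \tfrac{1}{2} t(t-1) \le 6.
    \end{equation}
    In particular, $|Q(z)| \le 6$, and~$|Q| \le 25/8$ at the points of~$K$ where~$\tau = 5/2$.

    Suppose that~$t \le 1$.
    On the segment~$[x, z]$, take the nodes~$\tau = 1, 2, 3$.
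    The absolute values of the Lagrange weights are largest for~$t = -3$, where they equal~$15$, $24$, and~$10$.
    Hence~$|Q(x)| \le 15 + 24 + 10 \cdot 6 = 99$.

    Suppose that~$1 < t < 2$.
    On~$[x, z]$, take the nodes~$\tau = 2, 5/2, 3$.
    The absolute values of the weights are at most those for~$t = 1$, namely~$6$, $8$, and~$3$.
    By~\eqref{eq:top}, $|Q(x)| \le 6 + 25 + 18 = 49$.

    Finally, let~$Q$ be linear.
    Then~$|Q(z)| \le 3/2$, because~$2z/3 \in \Sigma$.
    If~$t \ge 1$, then~$x/t \in \Sigma$ and~$|Q(x)| \le 3$.
    Otherwise, the nodes~$\tau = 1, 3$ on~$[x, z]$ have weights of absolute value at most~$3$ and~$2$, so that~$|Q(x)| \le 3 + 2 \cdot 3/2 = 6$.
\end{proof}

In particular, only the zero quadratic vanishes on~$\Sigma \cup \{0\}$, and Lemma~\ref{lem:maximal} applies to~$\Sigma$ for every~$m$.

The second step concerns the interpolation error.
For~$k \ge n$, define the Gelfand width
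\begin{equation}
    \label{eq:width}
    c_k = \inf_{\N} \, \sup \{ \|Q\|_K : Q \in \N, \ \hn{Q} \le 1 \},
\end{equation}
where~$\N$ ranges over the subspaces of codimension at most~$k$ in~$\{Q \in \Qn : Q(x^0) = 0\}$.
Taking for~$\N$ the quadratics with~$Q(x^0) = 0$ and~$\nabla Q(x^0) = 0$ shows that~$c_n \le R^2/2$.

The number~$c_k$ is a lower bound on the worst-case error, in the norm~$\|\cdot\|_K$, of any deterministic procedure that recovers a quadratic with~$\hn{Q} \le 1$ from~$Q(x^0)$ and~$k$ further linear measurements.
This holds even if the measurements are chosen adaptively.
Indeed, let~$\N$ be the common kernel of the measurements made on the zero function.
The procedure returns the same answer for~$Q$ and~$-Q$ whenever~$Q \in \N$, so its error on one of them is at least~$\|Q\|_K$.

The next lemma adapts to our setting a type of estimate that is known for determinant-maximizing designs in reproducing kernel Hilbert spaces; see Neumayer and Ullrich~\cite{NU}, who study the sharp oversampling factor.

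\begin{lemma}
    \label{lem:width}
    Let~$\Y$ be maximal on~$\Sigma$, and let~$n \le k \le m-2$.
    Then
    \begin{equation*}
        \|E\|_\Sigma \le \frac{m-1}{m-1-k} \, c_k \, \hn{E} \quad \text{for all } E \in \Z.
    \end{equation*}
\end{lemma}

\begin{proof}
    Take a subspace~$\N$ as in~\eqref{eq:width} for which the supremum, denoted by~$\epsilon$, is finite.
    Then~$\N$ contains no nonzero affine function, and~$\|Q\|_K \le \epsilon \hn{Q}$ on~$\N$.
    The space~$\N \cap \operatorname{span}\{L_2, \dots, L_m\}$ has dimension~$s \ge m-1-k$.
    Let~$Q_1, \dots, Q_s$ be an orthonormal basis of it, and put~$\widetilde{L}_i = \sum_a \langle L_i, Q_a \rangle Q_a$.
    Then~$\widetilde{L}_i \in \N$ and~$\hn{\widetilde{L}_i} \le \hn{L_i}$.
    Since~$Q_a = \sum_{i \ge 2} Q_a(y^i) L_i$, we obtain
    \begin{equation*}
        s = \sum_{a=1}^s \langle Q_a, Q_a \rangle = \sum_{i=2}^m \widetilde{L}_i(y^i) \le (m-1) \, \epsilon \max_{i \ge 2} \hn{L_i}.
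    \end{equation*}
    Use the second inequality in~\eqref{eq:maximal} for an index attaining this maximum, and take the infimum over~$\N$.
\end{proof}

We can now bound all the Lagrange polynomials, including that of the starting point.

\begin{proposition}
    \label{prop:two}
    If~$m \ge 2n+1$ and~$\Y$ is maximal on~$\Sigma$, then~$\Lambda_K(\Y) \le 99$ and
    \begin{equation}
        \label{eq:error-unit}
        \|Q - \IY Q\|_K \le \tfrac{19}{2} \hn{Q} \quad \text{for all } Q \in \Qn.
    \end{equation}
\end{proposition}

\begin{proof}
    Let~$E = Q - \IY Q$ and~$h = \hn{Q}$.
    We have~$c_n \le 1/2$ and, since~$m \ge 2n+1$, also~$(m-1)/(m-1-n) \le 2$.
    Thus Lemma~\ref{lem:width} with~$k = n$, together with~\eqref{eq:contract}, gives~$\|E\|_\Sigma \le h$.
    Write~$E(x) = g^\T x + \frac{1}{2} x^\T H x$.
    As~$K$ lies in the unit ball, the quadratic term is at most~$h/2$ in absolute value on~$K$.
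    The linear term is therefore at most~$3h/2$ in absolute value on~$\Sigma$, and at most~$9h$ on~$K$ by Lemma~\ref{lem:norming}.
    This proves~\eqref{eq:error-unit}.

    For~$i \ge 2$, we have~$L_i(0) = 0$ and~$\|L_i\|_\Sigma \le 1$, so that~$\|L_i\|_K \le 99$ by Lemma~\ref{lem:norming}.
    To bound~$L_1$, consider
    \begin{equation*}
        P = \tfrac{1}{2} (\tau - 1)(\tau - 2).
    \end{equation*}
    This polynomial equals~$1$ at the origin and vanishes on~$\Sigma$, whence~$L_1 = \IY P$.
    Moreover, $\|P\|_K \le 10$ and~$\nabla^2 P = 9 z z^\T$.
    Applying~\eqref{eq:error-unit} to~$P$ yields
    \begin{equation*}
        \|L_1\|_K \le 10 + \tfrac{19}{2} \cdot 9 < 99. \qedhere
    \end{equation*}
\end{proof}

\subsubsection{The main theorem}

We state the result without the normalization of Subsection~\ref{subsec:description}.

\begin{theorem}
    \label{thm:main}
    Let~$K \subseteq \R^n$ be a convex body, $x^0 \in K$, and~$n+1 \le m \le (n+1)(n+2)/2$.
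    There is a poised set~$\Y \subseteq K$ of~$m$ points that contains~$x^0$ and satisfies
    \begin{equation*}
        \Lambda_K(\Y) \le 99.
    \end{equation*}
    If~$m \ge 2n+1$, this set can be chosen so that, in addition, for all~$Q \in \Qn$ and~$n \le k \le m-2$,
    \begin{align}
        \|Q - \IY Q\|_K & \le \tfrac{19}{2} R^2 \, \hn{Q}, \label{eq:error} \\
        \|Q - \IY Q\|_K & \le 99 \, \frac{m-1}{m-1-k} \, c_k \, \hn{Q}. \label{eq:error-width}
    \end{align}
\end{theorem}

\begin{proof}
    All the assertions are invariant under translations and dilations, so we may take~$x^0 = 0$ and~$R = 1$.
    If~$m \le 2n$, use Proposition~\ref{prop:one}.
    If~$m \ge 2n+1$, Proposition~\ref{prop:two} gives the bound on~$\Lambda_K(\Y)$ and~\eqref{eq:error}.
    Inequality~\eqref{eq:error-width} follows by applying Lemmas~\ref{lem:norming} and~\ref{lem:width} to~$E = Q - \IY Q$ and using~\eqref{eq:contract}.
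\end{proof}

For~$k = \lfloor (m-1)/2 \rfloor$, the factor in front of~$c_k$ in~\eqref{eq:error-width} is at most~$198$.
This is the comparison with arbitrary deterministic procedures that was announced in the abstract.

The theorem also applies to the least-change models of Powell's methods.
Let~$m \ge 2n+1$, and let~$\hat{f}$ be the quadratic interpolant of~$f$ on~$\Y$ that minimizes~$\|\nabla^2 \hat{f} - B\|_{\mathsf{F}}$ for a given symmetric matrix~$B$.
Assume that~$\nabla^2 f$ is Lipschitz continuous on~$K$ with constant~$\rho$ in the spectral norm.
Then
\begin{equation*}
    \|f - \hat{f}\|_K \le \tfrac{19}{2} R^2 \, \|\nabla^2 f(x^0) - B\|_{\mathsf{F}} + 17 m \rho R^3.
\end{equation*}
To see this, note that~$f - \hat{f} = F - \IY F$ with~$F(x) = f(x) - \frac{1}{2} x^\T B x$.
Apply~\eqref{eq:error} to the quadratic Taylor polynomial of~$F$ at~$x^0$.
The Taylor remainder is at most~$\rho R^3/6$ in absolute value, so it contributes at most~$(1 + 99(m-1)) \rho R^3/6$.
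The coefficient of the leading term is thus independent of~$n$, of~$m$, and of the shape of~$K$.

\subsection{Some special cases}

\subsubsection{An efficient construction with $2n+1$ points}

The proof of Theorem~\ref{thm:main} relies on global maximization, and even maximizing one quadratic over a polytope is NP-hard.
For Powell's default value of~$m$, this can be avoided by arranging the points so that every Lagrange polynomial is a product of two affine functions.

We use the following result of Awerbuch and Kleinberg~\cite{AK} on barycentric spanners.
Let~$S$ be a compact set that spans a $d$-dimensional vector space, and fix~$\gamma > 1$.
With~$\mathcal{O}(d^2 \log(d+1))$ linear optimizations over~$S$, one can find a basis~$w^1, \dots, w^d \in S$ whose coordinate functionals are at most~$\gamma$ in absolute value on~$S$.

\begin{theorem}
    \label{thm:prism}
    Let~$n \ge 2$, let~$K \subseteq \R^n$ be a convex body, and let~$x^0 \in K$.
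    A poised set~$\Y \subseteq K$ of~$2n+1$ points with~$x^0 \in \Y$ and~$\Lambda_K(\Y) \le 317$ can be found by~$\mathcal{O}(n^2 \log n)$ linear optimizations over~$K$ and over one hyperplane section of~$K$.
\end{theorem}

\begin{proof}
    Take~$x^0 = 0$ and~$\gamma = 1.1$.
    We first choose a direction.
    Maximizing each of the functions~$\pm x_j$ over~$K$ gives a point~$z \in K$ with~$\|z\| \ge R/\sqrt{n}$.
    As long as some~$x \in K$ satisfies~$|z^\T x| > \gamma \|z\|^2$, replace~$z$ with~$x$.
    Each replacement multiplies~$\|z\|$ by more than~$\gamma$, so there are~$\mathcal{O}(\log n)$ of them.
    In the end, the function~$t(x) = z^\T x / \|z\|^2$ satisfies~$|t| \le \gamma$ on~$K$.
    Let~$\Pi x = x - t(x) z$.

    Next, choose a nonzero vector~$a$ orthogonal to~$z$, and scale it so that~$\max_{x \in K} |a^\T x| = 3 = a^\T u$ for some~$u \in K$.
    The section~$C = \{x \in K : a^\T x = 1\}$ meets the interior of~$K$, so~$S = \Pi C$ spans~$z^\perp$.
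    Compute a basis~$w^1, \dots, w^{n-1} \in S$ of~$z^\perp$ as in~\cite{AK}.
    Let~$\lambda_i$ be the linear functions with~$\lambda_i(w^j) = \delta_{i,j}$ and~$\lambda_i(z) = 0$.
    Then~$|\lambda_i| \le \gamma$ on~$C$, and~$\sum_i \lambda_i(x) = a^\T x$.

    If~$x \in K$ and~$a^\T x \ge 1$, then~$x / (a^\T x) \in C$ and~$|\lambda_i(x)| \le 3\gamma$.
    This applies in particular to~$u$.
    If~$a^\T x < 1$, we extrapolate along~$[x, u]$ from its point in~$C$ and from~$u$, with weights of absolute value at most~$3$ and~$2$.
    Hence~$|\lambda_i| \le 9\gamma$ on~$K$.

    Put~$\nu_i = 5\lambda_i$ and~$\nu = \sum_i \nu_i$, so that~$|\nu_i| \le 49.5$ and~$|\nu| \le 15$ on~$K$.
    The set~$\Y$ and its Lagrange polynomials are as follows, where~$1 \le i \le n-1$.
    \begin{equation*}
        \begin{array}{l|l}
            \text{point} & \text{Lagrange polynomial} \\ \hline
            0            & (4t-1)(2t-1) \\
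            z/4          & (2-4t)(4t-\nu) \\
            z/2          & (4t-1)(2t-\nu) \\
            z/4 + w^i/5  & (2-4t) \, \nu_i \\
            z/2 + w^i/5  & (4t-1) \, \nu_i
        \end{array}
    \end{equation*}
    These points belong to~$K$.
    Indeed, if~$w^i = \Pi x$ with~$x \in K$ and~$c \in \{1/4, 1/2\}$, then
    \begin{equation*}
        cz + w^i/5 = x/5 + (c - t(x)/5) z,
    \end{equation*}
    and the two coefficients are nonnegative with sum less than~$1$.

    The listed polynomials take the required values, and~$\Y$ affinely spans~$\R^n$, so~$\Y$ is poised.
    It remains to check~\eqref{eq:orth}.
    Let~$E \in \Z$.
    Its three zeros on the line through~$z$ imply~$z^\T \nabla^2 E \, z = 0$.
    Its zeros at the vertices~$z/4$, $z/2$, $z/4 + w^i/5$, $z/2 + w^i/5$ of a parallelogram imply~$z^\T \nabla^2 E \, w^i = 0$.
    Hence~$\nabla^2 E \, z = 0$.
    Every listed polynomial has a Hessian of the form~$z v^\T + v z^\T$, and is therefore orthogonal to~$E$.

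    On~$K$, the first factor of each listed polynomial is at most~$6.4$ in absolute value, and the second is at most~$49.5$.
    Thus~$\Lambda_K(\Y) \le 316.8$.
\end{proof}

If~$K$ is a polytope given by linear inequalities, all the subproblems in Theorem~\ref{thm:prism} are linear programs.

\subsubsection{Bodies that are symmetric about the starting point}

Under symmetry, a much simpler argument is available.

\begin{proposition}
    \label{prop:symmetric}
    If the convex body~$K$ is symmetric about~$x^0$, then for every~$m$ there is a poised set~$\Y \subseteq K$ of~$m$ points with~$x^0 \in \Y$ and~$\Lambda_K(\Y) \le 17$.
\end{proposition}

\begin{proof}
    Take~$x^0 = 0$, and let~$(v^1, \dots, v^m)$ maximize~$D$ over~$K^m$.
    The maximum is positive, as in Lemma~\ref{lem:maximal}.
    By Lemma~\ref{lem:exchange}, the Lagrange polynomials~$\ell_i$ of these points satisfy~$\|\ell_i\|_K \le 1$.
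    The points~$y^i = (v^i - v^1)/2$ lie in~$K$, include the origin, and have the Lagrange polynomials~$\ell_i(v^1 + 2x)$.
    For~$x \in K$, write~$v^1 + 2x = 3w$ with~$w \in K$.
    Then~$|\ell_i(3w)| = |3\ell_i(-w) - 8\ell_i(0) + 6\ell_i(w)| \le 17$.
\end{proof}

In particular, Powell's default set is not optimal in the $\ell_p$-ball once~$n^{1-2/p} > 18$.
For each fixed~$p > 2$ and all large~$n$, this answers affirmatively the question in~\cite{RZ} of whether a better set through the origin exists.

\subsubsection{The Euclidean ball}

In a Euclidean ball centred at the starting point, the exact optimality proved in~\cite{RZ} for~$m = 2n+1$ can be achieved for most other values of~$m$.

\begin{theorem}
    \label{thm:ball}
    Let~$K$ be a Euclidean ball in~$\R^n$ with centre~$x^0$.
    There is a poised set~$\Y \subseteq K$ of~$m$ points with~$x^0 \in \Y$ and~$\Lambda_K(\Y) = 1$ in each of the following cases:
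    \begin{enumerate}
        \item $n+2 \le m \le 2n+1$;
        \item $n \ge 8$ and~$n+2 \le m \le n + 2 + \frac{1}{2} (n - \sqrt{8n})^2$;
        \item $m = (n+1)(n+2)/2$.
    \end{enumerate}
    These cases cover all but~$\mathcal{O}(n^{3/2})$ values of~$m$.
\end{theorem}

\begin{proof}
    Let~$K$ be the unit ball.
    Call a subset~$X$ of the unit sphere of~$\R^d$ a \emph{block} if~$X \cup \{0\}$ is poised in~$\R^d$, the Lagrange polynomial of~$0$ is~$1 - \|x\|^2$, and the other Lagrange polynomials are at most~$1$ in absolute value on the unit ball.
    The \emph{excess} of the block is~$|X| - d$.
    We need a block of dimension~$n$ and excess~$e = m-n-1$.

    The vertices~$v^0, \dots, v^d$ of an inscribed regular simplex form a block of excess~$1$.
    The polynomials~$1 - \|x\|^2$ and~$(d \, x^\T v^i + \|x\|^2)/(d+1)$ take the required values and satisfy the required bounds.
    Their Hessians are multiples of the identity.
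    They satisfy~\eqref{eq:orth} because, for~$E \in \Z$,
    \begin{equation*}
        0 = \sum_{i=0}^d E(v^i) = \frac{d+1}{2d} \operatorname{tr} \nabla^2 E.
    \end{equation*}

    In dimension~$d$ there is also a block of excess~$T_d = d(d+1)/2$.
    Only the zero quadratic vanishes both on the sphere and at the origin.
    Lemma~\ref{lem:maximal} thus provides a poised set of~$(d+1)(d+2)/2$ points that is maximal on the sphere.
    Here~$\Z = \{0\}$, so~$L_1 = 1 - \|x\|^2$.
    For~$i \ge 2$ and a unit vector~$u$, write~$L_i(su) = \alpha_1 s + \alpha_2 s^2$.
    By~\eqref{eq:maximal}, $|\alpha_1| + |\alpha_2| \le 1$, so that~$|L_i| \le 1$ on the ball.
    This settles the third case.

    Now decompose~$\R^n$ into orthogonal subspaces~$U_j$ with projections~$\Pi_j$, and place a block~$X_j$ in each of them.
    We claim that their union is a block, so that excesses add.
    If~$L$ is the Lagrange polynomial in~$U_j$ of a point of~$X_j$, then~$L \circ \Pi_j$ takes the required values on the union and at~$0$, and it satisfies the same bound.
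    If~$E$ vanishes on the union and at~$0$, then
    \begin{equation*}
        \langle L \circ \Pi_j, E \rangle = \langle L, E|_{U_j} \rangle = 0
    \end{equation*}
    by~\eqref{eq:orth} in~$U_j$.
    In the same way, $E$ is orthogonal to each~$\|\Pi_j x\|^2$, and hence to~$1 - \|x\|^2$.
    The union is poised together with~$0$, since it spans~$\R^n$ and these polynomials exist.
    This proves the claim.

    In the first case, $1 \le e \le n$, and we use~$e$ regular simplices whose dimensions sum to~$n$.
    In the second case, write~$e - 1 = T_a + T_b + c$, choosing first~$a \ge 0$ and then~$b \ge 0$ as large as possible subject to~$c \ge 0$.
    Then~$T_b + c \le a$ and~$c \le b$, so that~$b + c \le \sqrt{8a}$.
    Moreover, $a \le \sqrt{2(e-1)} \le n - \sqrt{8n}$.
    It follows that~$a + b + c < n$.
    We use blocks of excess~$T_a$ and~$T_b$ in dimensions~$a$ and~$b$, omitting those of dimension zero, then~$c$ one-dimensional simplices, and one simplex in the remaining dimensions.

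    Finally, the upper limit in the second case is~$n^2/2 - \mathcal{O}(n^{3/2})$.
\end{proof}

\subsection{Remarks and open questions}

The bound in Theorem~\ref{thm:main} cannot be replaced by~$1$.
If~$m = n+1$ and~$K$ is symmetric about~$y^1 = 0$, then~$L_1$ is affine and~$L_1(-y^2) = 2$.
For an example with quadratic models, take~$n = 1$, $m = 3$, $K = [-1, 1]$, and~$x^0 = 1/2$.
The constant~$1$ would force~$L_1$ to have its maximum at~$1/2$.
The other two points would then be~$1/2 \pm h$ with~$0 < h \le 1/2$, and this gives~$L_1(-1) \le -8$.
Our constants are not optimized, and we do not know the best universal one.

Two further examples, both with~$m = n+1$, show the role of the sections and of convexity.
First, maximizing~$D$ over the whole body with the starting point fixed does not suffice.
In the unit ball with~$x^0 = 0$, the maximizers are the orthonormal bases by Hadamard's inequality, and their constant is~$1 + \sqrt{n}$.
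Second, the theorem fails for compact sets that are merely star-shaped about~$x^0$.
Let~$K$ be the union of the segments that join the centroid~$x^0$ of a simplex to its~$n+1$ vertices.
A poised set through~$x^0$ meets~$n$ different segments away from~$x^0$, so~$L_1 \le 0$ at~$n$ vertices.
The mean of~$L_1$ over all the vertices is~$1$, so~$L_1 \ge n+1$ at the last one.

Theorem~\ref{thm:prism} is restricted to~$m = 2n+1$, and we have not proved the accuracy bounds~\eqref{eq:error} and~\eqref{eq:error-width} for its set.
It would be useful to know whether an absolute constant can be reached efficiently for every~$m$.
We also leave open whether the value~$1$ is attained in the Euclidean ball for the values~$m \ge n+2$ that Theorem~\ref{thm:ball} omits.
For these, Proposition~\ref{prop:symmetric} gives the bound~$17$.

\section{Conclusion}
\label{sec:conclusion}

The least constant of well-poisedness of a feasible set through a given starting point lies between~$1$ and~$99$ for every convex body and every admissible number of points.
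The growth with the dimension found in~\cite{RZ} is thus a property of the coordinate set, and it is not forced by the norm of the trust region or by convex constraints.
With at least~$2n+1$ points, a single set is both well-poised and, in the sense of~\eqref{eq:error-width}, nearly optimal for recovering quadratics.
With exactly~$2n+1$ points, a set with a bounded constant can be computed by linear optimization alone.

\end{document}
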